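# The Minimal Order of a Distributed Integral Action

Claude

*Autonomous unpublished manuscript*

***Abstract*—With $N$ agents and $d$ decision variables, the Gradient Tracking algorithm embeds an integral action of order $(N-1)d$. We ask how much of it is necessary. We consider smooth local costs with a strongly convex sum on a fixed, known, strongly connected digraph. We allow every continuous time-invariant algorithm that communicates once per iteration and makes an optimal equilibrium asymptotically stable on a cost-independent set of states. Each such algorithm contains an integral action, unless one agent hears all the others. If small errors displace the equilibrium at most proportionally (finite gain), the minimal order is exactly the $\{d\}$-domination number of the graph minus $d$. A linearly convergent design attains this value. On undirected $\Delta$-regular networks, the same design runs with $\lceil d/(\Delta+1)\rceil$ auxiliary variables per agent. Without finite gain, nonlinear algorithms can do much better: the minimal order is bounded independently of $d$ if and only if every two agents have a common listener.**

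***Index Terms*—Distributed optimization, Gradient Tracking, integral control, internal model principle**

## I. Introduction

The internal model principle says that integral action is not just one way to reject constant disturbances: every robust linear regulator must contain it [2]. Notarnicola, Bin, Marconi and Notarstefano [1] found an integral action inside the Gradient Tracking algorithm. The disturbance that it rejects is the vector of local gradients at the optimum. Their design assigns one integrator to each agent and coordinate, and they note that other choices are possible [1, footnote 6]. This article addresses the converse. Must every exact distributed algorithm contain an integral action, and of what order?

We study arbitrary continuous time-invariant algorithms that communicate once per iteration. Agents may run different nonlinear update laws, designed with full knowledge of the graph. As in [1], the algorithm must have an optimal equilibrium that is asymptotically stable on a set of states not depending on the costs. Its *order* is the dimension of the family of steady states that correspond to one and the same minimizer. We obtain three groups of results.

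1) *An exact formula.* Among algorithms with finite gain, which include all Lipschitz and uniformly exponentially stable ones, the minimal order is $\mathrm{dom}_d-d$. Here $\mathrm{dom}_d$ is a domination number of the graph (Theorem 3.1). The minimum is attained by an algorithm in which neighbors share coded pieces of one integrator. It converges linearly on every strongly connected digraph under the cost assumptions of [1].

2) *An internal model principle without finite gain.* The order is positive unless some agent hears everybody. It is at least $(\alpha-1)d$ if there are $\alpha$ agents no two of which have a common listener. On undirected graphs of maximum degree $\Delta$, if the steady state may not depend on where the agents are placed, the order of the Gradient Tracking is optimal up to an additive term $\Delta^2d$ (Theorem 4.1).

3) *Nonlinear internal models can be much smaller.* Without finite gain the domination bound fails. We construct linearly convergent algorithms whose order is controlled by a positive semidefinite rank of the graph (Theorem 4.2). On undirected networks of diameter two, $d+4N+2$ auxiliary variables *in the whole network* suffice (Theorem 4.3). On some of these networks, finite gain requires more than $(\sqrt N/2-1)d$.

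The first result is sharp for every graph and every $d$. The bounds in the other two match, up to an additive term $N-1$, on the classes of graphs in Corollary 4.4, but not on all graphs.

*Related Literature:* Qu and Li [3] ruled out linear convergence for a class of methods with no auxiliary state. Van Scoy and Lessard [4] showed that algorithms made of identical linear time-invariant agents have a zero at $1$ for every nonzero Laplacian eigenvalue. This accounts for the $N-1$ integrators per coordinate found in [1]. Internal-model factorizations of linear first-order algorithms are developed in [5], and the minimal memory of resolvent splittings is determined in [6], [7]. These works restrict the algebraic form of the algorithm, and they do not express the number of integrators in terms of the graph. Our linear design starts from the proportional-integral structure of EXTRA [8]. Partitioning optimizer states is common in parallel training with global communication [9].

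Several ideas come from other fields. Bounding the size of an equilibrium by splicing problem instances is classical for economic mechanisms [10] and for proof labeling schemes [11]. Checking that a sum vanishes through one quadratic form is the idea behind the multiparty protocol of [12], which rests on Behrend's construction [13]. Vrana and Christandl [14] used such quadratic forms together with Lovász's orthogonal representations [15] in a problem on entanglement. The ranks used below are block versions [17], [18] of Haemers' bound [16] and of the orthogonal rank. The link between Haemers' rank and recovery from neighbors is known for storage codes [19]. The $\{d\}$-domination number goes back to [20].

*Organization:* Section II defines exact algorithms and their order. Section III treats algorithms with finite gain, and Section IV treats general continuous algorithms.

## II. The Order of a Distributed Algorithm

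### A. Distributed Consensus Optimization

A network of $N\ge2$ agents has to solve
$$\min_{\mathrm x\in\mathbb R^d}\ f(\mathrm x):=\frac1N\sum_{i=1}^N f_i(\mathrm x). \tag{1}$$
We fix $0<\mu\le L$, set $\kappa:=L/\mu$, and call the costs *admissible* if they satisfy the following assumption.

*Assumption 2.1:* Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex.

The local costs need not be convex. We denote the minimizer by $\mathrm x_\star$ and write $\nabla\mathbf F(x):=(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$. The symbol $|\cdot|$ denotes the Euclidean norm and the induced matrix norm.

The communication digraph is fixed and strongly connected. The set $\mathcal N_i$ consists of the agents that Agent $i$ hears, including $i$ itself. The *listeners* of Agent $j$ form the set $\mathcal L_j:=\{i: j\in\mathcal N_i\}$. Degrees do not count self-loops.

### B. Exact Algorithms and Their Order

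Agent $i$ has a state $\xi_i=(x_i,z_i)$, made of an estimate $x_i\in\mathbb R^d$ and of *auxiliary variables* $z_i\in\mathbb R^{n_i}$. An *algorithm* is an update law
$$\xi_{i,k+1}=\Phi_i\Big(\big(\xi_{j,k},\nabla f_j(x_{j,k})\big)_{j\in\mathcal N_i}\Big),\qquad i=1,\dots,N, \tag{2}$$
with continuous maps $\Phi_i$, together with a nonempty closed set $Z$ of network states that is forward invariant for all admissible costs. The maps and the set may depend on the graph, $d$, $\mu$ and $L$, but not on the costs.

*Definition 2.2:* An algorithm is *exact* if, for all admissible costs, (2) has an equilibrium in $Z$ with $x_1=\dots=x_N=\mathrm x_\star$ that is globally asymptotically stable for the dynamics restricted to $Z$.

Since $Z$ does not depend on the costs, an exact algorithm finds the new minimizer when the costs change. Methods with vanishing stepsizes are not covered, and neither are protocols whose state never comes to rest.

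To define the order we use the admissible *test costs*
$$f_i(\mathrm x)=\tfrac L2|\mathrm x|^2+b_i^\top \mathrm x,\qquad b=(b_1,\dots,b_N)\in\mathbb R^{Nd}, \tag{3}$$
for which $\mathrm x_\star=-\frac1{NL}\sum_i b_i$. Let $\sigma(b)$ be the corresponding equilibrium of an exact algorithm. It is the only equilibrium in $Z$. All parameters in
$$\mathbb B:=\Big\{b\in\mathbb R^{Nd}:\ \sum_i b_i=0\Big\}$$
give the same minimizer $\mathrm x_\star=0$.

*Definition 2.3:* The *order* of an exact algorithm is the Hausdorff dimension of $\sigma(\mathbb B)$. The algorithm *contains an integral action* if its order is positive.

On $\sigma(\mathbb B)$ the estimation error is zero and the state obeys $\xi_{k+1}=\xi_k$. This is the zero dynamics that [1, Sec. III-D] identifies with the integrator. The estimates vanish on this set, so the order is at most the number $\sum_i n_i$ of auxiliary variables. In the coordinates of [1, Eq. (13)], the Gradient Tracking with a small stepsize $\gamma$ is exact and has $\sigma(b)=(0,\gamma b)$ on $\mathbb B$. Its order is therefore $(N-1)d$.

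We say that Agent $i$ is *at rest* at $(\xi,b)$ if, with the costs (3), the update (2) applied at $\xi$ leaves $\xi_i$ unchanged. This condition involves $b$ only through $(b_j)_{j\in\mathcal N_i}$.

*Definition 2.4:* An exact algorithm has *finite gain* if there are $c>0$ and an open neighborhood $\mathcal O$ of $(\sigma(0),0)$ with the following property. Whenever $(\xi,b)\in\mathcal O$, $\xi\in Z$, and each Agent $i$ is at rest at some $(\xi^i,b^i)\in\mathcal O$, we have
$$|\xi-\sigma(b)|\le c\,\max_i\big|(\xi^i,b^i)-(\xi,b)\big|. \tag{4}$$

In words, small errors in the data seen by the agents can stall the algorithm only proportionally close to its equilibrium. Only states in $Z$ are tested, so a marginally stable mode outside $Z$, as in [1], is allowed.

*Lemma 2.5:* For every exact algorithm, $\sigma$ is continuous. Suppose in addition that the $\Phi_i$ are locally Lipschitz and that, for some $C>0$ and $\rho\in(0,1)$,
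$$|\xi_k-\sigma(b)|\le C\rho^k|\xi_0-\sigma(b)|\qquad\text{for all }k,$$
whenever $\xi_0\in Z$ and $(\xi_0,b)$ is near $(\sigma(0),0)$. Then the algorithm has finite gain.

*Proof:* Fix $b$ and $r>0$, and let $Q$ be the compact set of points of $Z$ within distance $r$ of $\sigma(b)$. Global asymptotic stability of a continuous map is uniform on compact sets. Hence some iterate of (2) sends $Q$ within distance $r/2$ of $\sigma(b)$. For $b'$ close to $b$, the same iterate sends $Q$ into $Q$. Solutions converge to $\sigma(b')$, so $\sigma(b')\in Q$.

For the second claim, take $\mathcal O$ small and bounded, and let $\tau$ be the maximum in (4). The solution from $\xi_0=\xi$ moves by $O(\tau)$ in its first step, and hence by $O(\tau)$ in any fixed number of steps. Choosing $k$ with $C\rho^k\le1/2$ gives $|\xi-\sigma(b)|\le2|\xi_k-\xi|=O(\tau)$. $\square$

*Remark 2.6:* Our lower bounds use only the costs (3), and only the fact that Agent $i$ depends on them continuously through $(b_j)_{j\in\mathcal N_i}$. They therefore also hold with proximal or second-order oracles. If $t$ exchanges per iteration are allowed, they apply to the state kept between iterations, with $\mathcal N_i$ replaced by the $t$-hop neighborhood.

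## III. Algorithms With Finite Gain

### A. Main Result

Call $r\in\{0,1,\dots,d\}^N$ an *allocation* if
$$\sum_{i\in\mathcal L_j}r_i\ge d\qquad\text{for all } j. \tag{5}$$
The $\{d\}$-domination number $\mathrm{dom}_d$ is the least value of $\sum_i r_i$ over all allocations. Allowing entries larger than $d$ does not change this value.

*Theorem 3.1:* On every strongly connected digraph and for every $d\ge1$, the least order of an exact algorithm with finite gain is
$$\mathrm{dom}_d-d .$$
In particular, every such algorithm has at least $\mathrm{dom}_d-d$ auxiliary variables. The least order is attained by an exponentially stable algorithm with linear maps $\Phi_i$ and $\mathrm{dom}_d$ auxiliary variables.

The algorithm is designed in Section III-B and analyzed in Section III-C. The lower bound is proved in Section III-D.

For $d=1$, $\mathrm{dom}_d$ is the ordinary domination number. In general, rounding up shows that it is within $N$ of the value of the linear relaxation of (5). On an undirected $\Delta$-regular graph, summing (5) gives $\mathrm{dom}_d\ge Nd/(\Delta+1)$, while $r_i=\lceil d/(\Delta+1)\rceil$ is an allocation. Thus, for large $d$, the auxiliary memory of the Gradient Tracking can be divided by about $\Delta+1$. By Theorem 3.1, no algorithm with finite gain improves on a minimum allocation by more than $d$ variables in the whole network.

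### B. Design of a Shared Integral Action

Fix an allocation $r$. Choose $\sum_i r_i$ vectors in $\mathbb R^d$ any $d$ of which are linearly independent, such as the columns of a Vandermonde matrix. Give $r_i$ of them to Agent $i$, as the columns of $E_i\in\mathbb R^{d\times r_i}$. By (5), the vectors held by the listeners of any agent span $\mathbb R^d$. Hence there are matrices $D_{ij}\in\mathbb R^{r_i\times d}$, equal to zero for $j\notin\mathcal N_i$, such that
$$\sum_{i}E_iD_{ij}=I_d\qquad\text{for all }j .$$
Define
$$E:=\operatorname{diag}(E_i),\qquad D:=[D_{ij}],\qquad S:=ED,\qquad J:=\tfrac1N\mathbf 1\mathbf 1^\top\otimes I_d .$$
Then $E$ is injective and $JS=J$. In particular, $\theta:=|S|\ge1$.

Let $W$ be the Kronecker product of $I_d$ and a doubly stochastic matrix supported on the graph, ordered as in $J$, and suppose that $h:=1-|W-J|>0$. Such weights exist. Every edge lies on a cycle, and averaging the identity with the permutation matrices of these cycles gives an irreducible doubly stochastic matrix with positive diagonal.

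With $T(x):=x-\nabla\mathbf F(x)/L$, the algorithm is
$$z_{k+1}=z_k+\varepsilon\big(D\,T(x_k)-z_k\big), \tag{6a}$$
$$x_{k+1}=Wx_k+E(z_{k+1}-z_k), \tag{6b}$$
on the set $Z:=\{(x,z): J(x-Ez)=0\}$. One may start from $(x_0,z_0)=(0,0)$.

This has the form (2) with $n_i=r_i$. Agent $j$ sends to a listener $i$ its estimate and the $r_i$ numbers $D_{ij}\nabla f_j(x_j)$. The variable $\zeta:=x-Ez$ satisfies
$$\zeta_{k+1}=\zeta_k+(W-I)x_k .$$
It integrates the consensus error, and $J\zeta$ is constant, so $Z$ is invariant. For $E=D=I$, (6) reduces to a proportional-integral method of the type in [8].

*Proposition 3.2:* Let Assumption 2.1 hold and let $0<\varepsilon\le h/(28\theta)$. Then
$$x_{\rm ss}:=\mathbf 1\otimes\mathrm x_\star,\qquad z_{\rm ss}:=D\,T(x_{\rm ss})$$
is an equilibrium of (6) in $Z$, and every solution in $Z$ satisfies
$$|(x_k,z_k)-(x_{\rm ss},z_{\rm ss})|^2\le C\Big(1-\frac{\varepsilon}{2\kappa}\Big)^k|(x_0,z_0)-(x_{\rm ss},z_{\rm ss})|^2,$$
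where $C$ does not depend on the costs.

With the largest allowed $\varepsilon$, each digit of accuracy takes $O(\theta\kappa/h)$ iterations. For example, consider an undirected ring with $N$ and $d$ divisible by $3$. Split the coordinates into three equal blocks, and let Agent $i$ hold block $i \bmod 3$. Then $r_i=d/3$ and $\theta=\sqrt3$.

Proposition 3.2 and Lemma 2.5 show that (6) is exact and has finite gain. For $b\in\mathbb B$ we have $\sigma(b)=(0,-Db/L)$ and $JEDb=Jb=0$. Since $JE$ has rank $d$, the order is at most $\sum_i r_i-d$. A minimum allocation thus gives the upper bound in Theorem 3.1.

### C. Proof of Proposition 3.2

The stated point is clearly an equilibrium. It belongs to $Z$ because $JS=J$ and $J\nabla\mathbf F(x_{\rm ss})=0$. We drop the time index and denote successors by a superscript $+$. Define
$$\bar x:=Jx=\mathbf 1\otimes\bar{\mathrm x},\qquad \hat x:=x-\bar x,\qquad v:=Ez-S\,T(\bar x),$$
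$$\varphi:=\tfrac NL\big(f(\bar{\mathrm x})-f(\mathrm x_\star)\big),\qquad a:=\tfrac1LJ\nabla\mathbf F(\bar x).$$
As a function of $\bar x$ on the range of $J$, $\varphi$ has the $1$-Lipschitz gradient $a$ and is $\kappa^{-1}$-strongly convex. Hence $|a|^2\ge2\varphi/\kappa$.

The input of (6b) is
$$u:=E(z^+-z)=\varepsilon\big(S\,T(x)-Ez\big)=\varepsilon\big(S(T(x)-T(\bar x))-v\big).$$
On $Z$ we have $JEz=Jx$. Therefore
$$\bar x^+-\bar x=Ju=-\tfrac{\varepsilon}{L}J\nabla\mathbf F(x)=-\varepsilon(a+e),\qquad\text{with } |e|\le|\hat x|.$$
Since $\varepsilon\le1$,
$$\varphi^+\le\varphi-\varepsilon a^\top(a+e)+\tfrac\varepsilon2|a+e|^2\le\varphi-\tfrac\varepsilon2|a|^2+\tfrac\varepsilon2|\hat x|^2 . \tag{7}$$

The other two variables obey
$$\hat x^+=(W-J)\hat x+(I-J)u,\qquad v^+=v+u-S\big(T(\bar x^+)-T(\bar x)\big).$$
The map $T$ is $2$-Lipschitz and $2\varepsilon\theta\le h/2$, so
$$|\hat x^+|\le(1-\tfrac h2)|\hat x|+\varepsilon|v|,\qquad |v^+|\le(1-\varepsilon)|v|+\varepsilon\theta\big(4|\hat x|+2|a|\big).$$
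By convexity of the square,
$$|\hat x^+|^2\le(1-\tfrac h2)|\hat x|^2+\tfrac{2\varepsilon^2}{h}|v|^2, \tag{8}$$
$$|v^+|^2\le(1-\varepsilon)|v|^2+\varepsilon\theta^2\big(32|\hat x|^2+8|a|^2\big). \tag{9}$$

Consider the Lyapunov function
$$\ell:=\varphi+c_1|v|^2+c_2|\hat x|^2,\qquad c_1:=\frac1{32\theta^2},\quad c_2:=\frac{6\varepsilon}{h}.$$
The bound on $\varepsilon$ gives $2\varepsilon^2c_2/h\le\varepsilon c_1/2$. Combining (7)–(9), we obtain
$$\ell^+-\ell\le-\tfrac\varepsilon4|a|^2-\tfrac\varepsilon2c_1|v|^2-\tfrac h4c_2|\hat x|^2\le-\tfrac{\varepsilon}{2\kappa}\,\ell .$$
Finally, $v=E(z-z_{\rm ss})-S(T(\bar x)-T(x_{\rm ss}))$ and $E$ is injective. Thus $\ell$ is bounded above and below by positive multiples of the squared distance to the equilibrium, with constants independent of the costs. $\square$

### D. Proof of the Lower Bound in Theorem 3.1

We first relate the order to the derivative of $\sigma$.

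*Lemma 3.3:* Consider an exact algorithm. If the restriction of $\sigma$ to $\mathbb B$ is differentiable at $b$, and its derivative has kernel $K\subseteq\mathbb B$, then the order is at least $(N-1)d-\dim K$.

*Proof:* The derivative has rank $m=(N-1)d-\dim K$. Hence there are linear maps $P_1$ and $P_2$, with $P_2$ taking values in $\mathbb B$, such that
$$\psi(u):=P_1\big(\sigma(b+P_2u)-\sigma(b)\big)=u+o(|u|)\qquad\text{on }\mathbb R^m .$$
For small $\tau>0$ and $|y|\le\tau/2$, the continuous map $u\mapsto y+u-\psi(u)$ sends the closed ball of radius $\tau$ into itself. By Brouwer's theorem it has a fixed point, so $y$ is a value of $\psi$. Thus an affine image of $\sigma(\mathbb B)$ contains an $m$-dimensional ball. Affine maps do not increase Hausdorff dimension. $\square$

Now let the algorithm have finite gain. For $b,b'$ near $0$, apply (4) with $\xi=\sigma(b')$ and $(\xi^i,b^i)=(\sigma(b'),b')$. This shows that $\sigma$ is Lipschitz near $0$. By Rademacher's theorem, its restriction to $\mathbb B$ is differentiable at some $b\in\mathbb B$ with $(\sigma(b),b)\in\mathcal O$. Let $K$ be the kernel of the derivative.

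Let $V_i\subseteq\mathbb R^{Nd}$ be the space of vectors whose blocks outside $\mathcal N_i$ vanish, and set
$$\bar K:=\bigcap_{i=1}^N\big(K+V_i^\perp\big)\supseteq K .$$
These are the directions that look, to each agent, like some direction in $K$.

We claim that $\bar K\subseteq\mathbb B$. Take $v\in\bar K$ and, for each $i$, a vector $v^i\in K$ that agrees with $v$ on $\mathcal N_i$. Agent $i$ is at rest at $(\sigma(b+tv^i),b+tv^i)$. It cannot distinguish $v^i$ from $v$, so it is also at rest at $(\sigma(b+tv^i),b+tv)$. For small $t$, inequality (4) at the point $(\sigma(b),b+tv)$ yields
$$|\sigma(b)-\sigma(b+tv)|\le c\max_i|\sigma(b+tv^i)-\sigma(b)|=o(t).$$
The estimates in $\sigma(b)$ are zero, and those in $\sigma(b+tv)$ equal $-\frac{t}{NL}\sum_jv_j$. Hence $\sum_jv_j=0$, which proves the claim.

Taking orthogonal complements in $\mathbb R^{Nd}$, we get
$$\{\mathbf 1\otimes\mathrm x:\mathrm x\in\mathbb R^d\}=\mathbb B^\perp\subseteq\bar K^\perp=\sum_{i=1}^N\big(K^\perp\cap V_i\big). \tag{10}$$
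Choose a basis of $\bar K^\perp$ from the union of the spaces $K^\perp\cap V_i$, and let $r_i$ be the number of basis vectors taken from the $i$th space. By (10), the $j$th blocks of the basis vectors span $\mathbb R^d$. A vector of $V_i$ has a nonzero $j$th block only if $i\in\mathcal L_j$. Therefore $r$ satisfies (5), and
$$\mathrm{dom}_d\le\sum_i r_i=\dim\bar K^\perp\le Nd-\dim K .$$
By Lemma 3.3, the order is at least $\mathrm{dom}_d-d$. $\square$

## IV. General Continuous Algorithms

### A. Main Results

Once finite gain is dropped, the bounds depend on pairs of agents rather than on whole neighborhoods. Two distinct agents $j$ and $l$ *overlap* if $\mathcal L_j\cap\mathcal L_l\ne\emptyset$. This relation defines the *overlap graph*. In an undirected network, two agents overlap when their distance is at most two. We use three parameters:

- $\alpha$ is the largest number of pairwise non-overlapping agents.
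- $\mathrm{mr}_d$ is the least rank of a real matrix of $N\times N$ blocks, each of size $d\times d$, whose diagonal blocks are $I_d$ and whose $(j,l)$ block is zero whenever $j\neq l$ do not overlap.
- $\mathrm{mr}_d^+$ is the least rank of such a matrix that is also symmetric positive semidefinite.

Clearly $\alpha d\le\mathrm{mr}_d\le\mathrm{mr}_d^+$.

*Theorem 4.1:* Every exact algorithm has the following properties.

(i) Its order is at least $(\alpha-1)d$. It is at least $1$ unless some agent hears all the others.

(ii) If $\sigma$ restricted to $\mathbb B$ is continuously differentiable on a nonempty open subset of $\mathbb B$, the order is at least $\mathrm{mr}_d-d$.

(iii) Suppose that every relabeling of the graph admits an exact algorithm with the same map $\sigma$. Then the order is at least $(N-1-p)d$, where $p$ is the minimum degree of the overlap graph.

The hypothesis of (iii) says that the steady state survives when agents exchange places, as it does for the Gradient Tracking. In an undirected graph of maximum degree $\Delta$, we have $p\le\Delta^2$ and $\alpha\ge N/(\Delta^2+1)$. On large networks of bounded degree, every exact algorithm therefore needs an order proportional to $Nd$.

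*Theorem 4.2:* On every strongly connected digraph there is an exact algorithm of order at most
$$\mathrm{mr}_d^+-d+N-1 .$$
Its set $Z$ is the whole state space, its estimates converge linearly, and $\sigma$ is polynomial on $\mathbb B$.

This algorithm also uses registers that vanish at steady state, so its memory exceeds its order. The next result shows that memory can be saved as well.

*Theorem 4.3:* On every undirected graph of diameter at most two there is an exact algorithm with at most $d+4N+2$ auxiliary variables in total. Its set $Z$ is the whole state space, and its estimates converge linearly at a rate that depends only on $N$, $\mu$ and $L$.

For example, place $N=m^2$ agents on a square array and let each one hear its row and its column. The diameter is two, and summing (5) gives $\mathrm{dom}_d\ge Nd/(2m-1)$. By Theorem 3.1, finite gain requires more than $(\sqrt N/2-1)d$ auxiliary variables on this graph.

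The saving has a price. By Theorem 3.1, any exact algorithm of order below $\mathrm{dom}_d-d$ lacks finite gain.

*Corollary 4.4:* Let $\omega_d$ be the infimum of the orders of exact algorithms on a given graph.

(a) If the overlap graph can be partitioned into $\alpha$ cliques, as every perfect graph can, then $(\alpha-1)d\le\omega_d\le(\alpha-1)d+N-1$.

(b) The sequence $\omega_d$ is bounded if and only if every two agents have a common listener.

(c) On an undirected tree, $\omega_d=(\mathrm{dom}_1-1)d$.

*Proof:* For (a), put $I_d$ in block $(j,l)$ when $j$ and $l$ lie in the same clique, and zero elsewhere. This gives $\mathrm{mr}_d^+\le\alpha d$, and Theorems 4.1 and 4.2 apply. Claim (b) follows from (a) if $\alpha=1$, and from Theorem 4.1(i) otherwise. For (c), in a tree the largest number of vertices at pairwise distance at least three equals the domination number [21]. Thus $\alpha=\mathrm{dom}_1$. Since $\mathrm{dom}_d\le d\,\mathrm{dom}_1$, the bounds of Theorems 3.1 and 4.1(i) coincide. $\square$

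### B. Proof of Theorem 4.1

The proof rests on the following observation.

*Lemma 4.5:* Let $b,b'\in\mathbb B$ satisfy $\sigma(b)=\sigma(b')$. If $b_l=b'_l$ for all agents $l$ that overlap $j$, then $b_j=b'_j$.

*Proof:* Let $b''$ be obtained from $b$ by replacing $b_j$ with $b_j'$. A listener of $j$ hears only $j$ and agents that overlap $j$, so it cannot distinguish $b''$ from $b'$. The remaining agents cannot distinguish $b''$ from $b$. Hence all agents are at rest at $(\sigma(b),b'')$, and $\sigma(b'')=\sigma(b)$. The minimizer for $b''$ is then zero, so $b''\in\mathbb B$. This gives $b_j=b_j'$. $\square$

We also use a classical fact: a set that contains a continuous injective image of a closed $m$-dimensional ball has Hausdorff dimension at least $m$ [22, Ch. VII].

*(i)* Fix $\alpha$ pairwise non-overlapping agents. The vectors of $\mathbb B$ supported on them form a space of dimension $(\alpha-1)d$. By Lemma 4.5, $\sigma$ is injective on this space, which proves the first claim.

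If the order is less than $1$, the connected set $\sigma(\mathbb B)$ is a single point. Suppose also that no agent hears everybody. Then, for any $b\in\mathbb R^{Nd}$ and any $i$, some element of $\mathbb B$ agrees with $b$ on $\mathcal N_i$. All agents are thus at rest at $(\sigma(0),b)$. For $b\notin\mathbb B$ this contradicts exactness.

*(ii)* Let $\pi_jb$ collect the blocks of $b$ that belong to agents overlapping $j$. Rank is lower semicontinuous. We can therefore shrink the open set so that $\sigma$ and all the maps $(\sigma,\pi_j)$ have constant rank on it. Take $b$ in this set, and let $K\subseteq\mathbb B$ be the kernel of the derivative of $\sigma$ at $b$.

Suppose that $v\in K$ and $\pi_jv=0$. By the constant rank theorem, $v$ is tangent to a curve in $\mathbb B$ along which $(\sigma,\pi_j)$ is constant. By Lemma 4.5 the $j$th block is constant along this curve, so $v_j=0$. It follows that there are matrices $M_j$ with $v_j=M_j\pi_jv$ for all $v\in K$.

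The map $v\mapsto(v_j-M_j\pi_jv)_{j=1}^N$ has the block pattern that defines $\mathrm{mr}_d$, and it vanishes on $K$. Thus $\mathrm{mr}_d\le Nd-\dim K$, and Lemma 3.3 gives the claim.

*(iii)* Fix a set $\mathcal P$ of $p$ agents. For each $j\notin\mathcal P$, some relabeling makes $\mathcal P$ the set of agents that overlap $j$. Applying Lemma 4.5 to each of these relabelings shows that $\sigma$ is injective on the vectors of $\mathbb B$ that vanish on $\mathcal P$. These form a space of dimension $(N-1-p)d$. $\square$

### C. Proof of Theorem 4.2

The network can compute the *norm* of a suitable error by adding scalars. We multiply all vector partial sums by this norm, so that they vanish at steady state. Agent 1 then removes the factor with a continuous decoder.

*Step 1: An error whose squared norm is a sum of local terms.* Let $n:=\mathrm{mr}_d^+$. Factor a matrix of this rank as $U^\top U$, with $U=[U_1\ \cdots\ U_N]$ and $U_j\in\mathbb R^{n\times d}$. Each $U_j$ is injective, so a generic $A\in\mathbb R^{d\times n}$ makes all $AU_j$ invertible. After replacing $U_j$ with $U_j(AU_j)^{-1}$, we have
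$$AU_j=I_d,\qquad U_j^\top U_l=0\ \text{ if } j\ne l \text{ do not overlap}.$$
Assign each ordered pair $(j,l)$ that has a common listener, including the pairs with $j=l$, to one such listener. For $g\in\mathbb R^{Nd}$ and $\eta\in\mathbb R^n$, let
$$q_i(g,\eta):=\sum_{(j,l)\text{ assigned to }i}g_j^\top U_j^\top U_lg_l-2\eta^\top U_ig_i+\tfrac1N|\eta|^2 .$$
Then $q_i$ involves only the blocks of $g$ in $\mathcal N_i$, and
$$\sum_i q_i(g,\eta)=|Ug-\eta|^2 . \tag{11}$$

*Step 2: The decoder.* For a vector $y$ and a scalar $\delta\neq0$, let $\operatorname{dec}(y,\delta)$ be the projection of $y/\delta$ onto the ball of radius $|\delta|$ centered at the origin. Set $\operatorname{dec}(y,0):=0$. This map is continuous, because its norm is at most $|\delta|$. For any vectors $e,e'$, the vector $\hat e:=\operatorname{dec}(|e'|e,|e'|)$ satisfies
$$|\hat e|\le|e|,\qquad |\hat e-e|=\max\{0,|e|-|e'|\}\le|e-e'| . \tag{12}$$

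*Step 3: The algorithm.* Fix a spanning tree directed away from Agent 1 and another directed toward it. With shift registers along these trees, the agents implement two operations of the form (2).

- *Broadcast:* a function of the state of Agent 1 at time $k$ is available to every agent at time $k+N$.
- *Summation:* if each agent submits a value at time $k$, their sum is available to Agent 1 at time $k+N$. An agent at depth $t$ delays its own value by $N-t-1$ steps and stores its sum with the partial sums of its children.

The registers contain only delayed copies and partial sums.

Agent 1 stores $x_1$ and a vector $\eta\in\ker A$, and it broadcasts $\eta$. Every other agent copies the estimate of its parent in the first tree. Write
$$g_k:=\nabla\mathbf F(x_k),\qquad e_k:=Ug_k-\eta_{k-N}.$$

At time $k$, Agent $i$ submits $q_i(g_k,\eta_{k-N})$ for summation. Agent 1 broadcasts the square root of the absolute value of each sum that it receives. By (11), at every time $k\ge3N$ all agents know
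$$\delta_k:=|e_{k-2N}| .$$
Agent $i$ also submits the vector $\delta_k(U_ig_{i,k}-\eta_{k-N}/N)$. At time $k+N$, Agent 1 thus has $\delta_ke_k$. Using a delayed copy of $\delta_k$, it computes $\hat e_k:=\operatorname{dec}(\delta_ke_k,\delta_k)$. With $P$ the orthogonal projector onto $\ker A$, its updates are
$$x_{1,k+1}=x_{1,k}-\varepsilon A\hat e_{k-N},\qquad \eta_{k+1}=\eta_k+\varepsilon P\hat e_{k-N}. \tag{13}$$
All update maps are continuous. For $k\ge4N$, (13) holds with the signals just defined, whatever the initial contents of the registers.

*Step 4: Stability.* Let $\eta_\star:=U\nabla\mathbf F(\mathbf 1\otimes\mathrm x_\star)$. It lies in $\ker A$ because $A\eta_\star=N\nabla f(\mathrm x_\star)=0$. Set
$$w:=(x_1-\mathrm x_\star,\ \eta-\eta_\star),\qquad e(w):=U\nabla\mathbf F(\mathbf 1\otimes x_1)-\eta .$$
In this step, constants do not depend on $\varepsilon$ or on the costs.

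First replace $\hat e_{k-N}$ in (13) with $e(w_k)$. Since $Ae(w)=N\nabla f(x_1)$, for $\varepsilon\le\min\{1,1/(NL)\}$ this ideal step satisfies
$$|x_1^+-\mathrm x_\star|\le(1-\varepsilon N\mu)|x_1-\mathrm x_\star|,$$
$$|\eta^+-\eta_\star|\le(1-\varepsilon)|\eta-\eta_\star|+\varepsilon\sqrt N L|U|\,|x_1-\mathrm x_\star| .$$
For a small fixed $\tau>0$, it therefore reduces the norm $\|w\|:=|x_1-\mathrm x_\star|+\tau|\eta-\eta_\star|$ by a factor $1-c\varepsilon$, with $c>0$.

For the actual system, let $k\ge8N$ and $m_k:=\max_{k-6N\le t\le k}\|w_t\|$. For $t\ge N$, the signal $e_t$ is a Lipschitz function of $w_{t-N},\dots,w_t$. This function equals $e(w)$ when all its arguments equal $w$, and $e(0)=0$. The first inequality in (12) then gives
$$\|w_{t+1}-w_t\|=O(\varepsilon m_k),\qquad k-4N\le t<k .$$
Consequently, both $e_{k-N}$ and $e_{k-3N}$ equal $e(w_k)+O(\varepsilon m_k)$. By (12), so does $\hat e_{k-N}$. We conclude that
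$$\|w_{k+1}\|\le\big(1-c\varepsilon+C\varepsilon^2\big)m_k . \tag{14}$$
Fix $\varepsilon$ so small that this factor is less than one. Then $m_k$ is nonincreasing for $k\ge8N$ and decays exponentially.

The value $w=0$, together with the register contents that it induces, is an equilibrium. After a fixed time, the whole state is a continuous function of finitely many recent values of $w$. Up to any fixed time, the state depends continuously on its initial value. Together with (14), these facts prove global asymptotic stability.

*Step 5: The order.* For $b\in\mathbb B$, the equilibrium has $x=0$, $g=b$, $\eta=Ub$ and $\delta=0$. All vector submissions vanish. The other registers are linear functions of $\eta\in\ker A$ and of the scalars $q_i(b,Ub)$, whose sum is zero by (11). Thus $\sigma$ is polynomial on $\mathbb B$, and $\sigma(\mathbb B)$ lies in a linear space of dimension at most $(n-d)+(N-1)$. $\square$

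### D. Proof of Theorem 4.3

All pairs of agents overlap, so (11) holds with $U_j=I_d$ and $\eta=0$. The error is now $s_k:=\sum_jg_{j,k}$. To avoid vector registers, we carry the scaled partial sums inside the estimates.

Call the agents in $\mathcal R:=\mathcal N_1\setminus\{1\}$ *relays*. Since the diameter is at most two, every agent can be assigned to a relay that hears it. This partitions the agents into groups $\mathcal G_i\subseteq\mathcal N_i$, $i\in\mathcal R$, some of which may be empty.

Each agent stores the two scalars $q_i(g_k,0)$ and $|g_{i,k}|^2$. One step later, each relay stores their sums over its group. After one more step, Agent 1 stores the square roots of the absolute values of the totals. For $k\ge3$ it thus holds
$$\delta_k=|s_{k-3}|,\qquad \nu_k=|g_{k-3}| .$$
With $\beta_k:=\varepsilon\delta_k/(1+|\nu_k|)$, each relay sets
$$x_{i,k+1}=x_{1,k}+\beta_k\sum_{j\in\mathcal G_i}g_{j,k}. \tag{15}$$
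Each agent outside $\mathcal N_1$ copies the estimate of its relay.

Agent 1 keeps the previous values of $x_1$, $\delta$ and $\nu$. At time $k+1$ it can therefore form
$$\frac{1+|\nu_k|}{\varepsilon}\sum_{i\in\mathcal R}(x_{i,k+1}-x_{1,k})=\delta_ks_k$$
and compute $\hat s_k:=\operatorname{dec}(\delta_ks_k,\delta_k)$. Its update is
$$x_{1,k+1}=x_{1,k}-\varepsilon\hat s_{k-1}.$$
All maps are continuous, and the number of auxiliary variables is $2N+2|\mathcal R|+4+d\le d+4N+2$.

To prove stability, let $k\ge10$ and
$$m_k:=\max_{k-9\le t\le k}\ \max\Big\{|x_{1,t}-\mathrm x_\star|,\ \max_i|x_{i,t}-x_{1,t}|\Big\}.$$
Constants now depend only on $N$, $\mu$ and $L$. For $k-9\le t\le k$ we have $|s_t|=O(m_k)$. For $k-6\le t\le k$ we have $\delta_t\le\sqrt N\nu_t$, hence $\beta_t\le\varepsilon\sqrt N$, and so
$$\beta_t|g_t|\le\varepsilon\delta_t+\varepsilon\sqrt N\,|g_t-g_{t-3}|=O(\varepsilon m_k),$$
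$$|x_{1,t+1}-x_{1,t}|\le\varepsilon|s_{t-1}|=O(\varepsilon m_k).$$
By (15), every $x_{i,t}$ with $k-4\le t\le k+1$ lies within $O(\varepsilon m_k)$ of $x_{1,k}$. Thus $s_{k-1}$ and $s_{k-4}$ both equal $N\nabla f(x_{1,k})+O(\varepsilon m_k)$. By (12), so does $\hat s_{k-1}$. For $\varepsilon\le1/(NL)$ we obtain
$$|x_{1,k+1}-\mathrm x_\star|\le(1-\varepsilon N\mu+C\varepsilon^2)m_k,\qquad \max_i|x_{i,k+1}-x_{1,k+1}|\le C\varepsilon m_k .$$
For small $\varepsilon$ both factors are less than one, so $m_k$ is nonincreasing and decays exponentially.

The point $x=\mathbf 1\otimes\mathrm x_\star$, together with the register contents that it induces, is an equilibrium because $\delta=0$ there. After a fixed time, all auxiliary variables are continuous functions of recent estimates. Global asymptotic stability follows as in Step 4 of Section IV-C. $\square$

## V. Conclusions

We proved a converse of the observation in [1]. On a fixed network where no agent hears everybody, each continuous time-invariant algorithm that is exact in the sense of Definition 2.2 contains an integral action. With finite gain, its minimal order is $\mathrm{dom}_d-d$, and this value is attained by sharing coded integrators among neighbors. Without finite gain the order can be much smaller, and it is bounded in $d$ exactly when every two agents have a common listener.

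We have not determined the minimal order without finite gain for every graph. For continuously differentiable steady-state maps it lies between $\mathrm{mr}_d-d$ and $\mathrm{mr}_d^+-d+N-1$, and closing this gap remains open.
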